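# Correlation Clustering with Perturbed Input: Pivot Rounding Has Lipschitz Constant 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pivot rounding turns a matrix $X$ of pairwise similarities into a random clustering $\mathcal A(X)$. In their study of noisy inputs, Mathieu and Schudy use the fact that if $X$ is close to some clustering, then $\mathcal A(X)$ is close to that clustering. We ask whether the rounding is stable at *every* input, including inputs far from all clusterings.

We show that it is. If the same random choices are used for two matrices $X$ and $Y$, then the expected number of vertex pairs on which $\mathcal A(X)$ and $\mathcal A(Y)$ disagree is at most $4\sum_{u<v}|X_{uv}-Y_{uv}|$. In particular, flipping one edge of any graph changes at most four pairs of the Pivot clustering in expectation. The constant 4 is best possible, however the two executions are coupled.

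The proof combines a potential function on triplets of vertices with an inequality of Fisher information type for the coupled executions.

## 1 Introduction

In correlation clustering [3] each pair of items is labeled similar or dissimilar, and one looks for a partition that contradicts few labels. Inputs and outputs are both sets of pairs, so one distance serves for both: $d(\cdot,\cdot)$ counts the pairs on which its arguments differ.

The Pivot algorithm of Ailon, Charikar and Newman [1] repeatedly makes a cluster out of a random vertex and its remaining neighbors. It is a 3-approximation, and a fractional version rounds a matrix $X$ to a clustering $\mathcal A(X)$.

Mathieu and Schudy [12] apply this rounding to the optimum $X^*$ of a semi-definite program. A constant approximation factor is not enough for them, because they want ratio $1+o(1)$ on noisy inputs. Their Theorem 3.2 states instead that $\mathbf E[d(\mathcal A(X^*),X^*)]\le 3\,d(\mathcal C,X^*)$ for every clustering $\mathcal C$. Since $\mathcal A(\mathcal C)=\mathcal C$, it follows that
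$$\mathbf E[d(\mathcal A(X^*),\mathcal A(\mathcal C))]\le 4\,d(X^*,\mathcal C).$$
This is a Lipschitz inequality in which one of the two inputs must be a clustering. Is that restriction needed? In other words, can the rounding amplify noise that is added to an *arbitrary* input?

There is reason to suspect that it can. Flipping one edge may change a pivot. This releases that pivot's neighbors, which may change further pivots, and so on. A changed pivot with $k$ neighbors alters about $k^2/2$ pairs, most of which need not be edges.

**Our results.** The inequality holds for all pairs of inputs, with the same constant 4 (Theorem 2.1). No triangle inequality, positive semi-definiteness or degree bound is required.

The constant cannot be lowered (Theorem 2.2). This remains true if one only compares, pair by pair, the probabilities of being clustered together. The extremal graphs are trees of cliques.

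**Comparison with previous results.**

1. The bound of [12] needs one input to be a clustering. That case follows from the triplet argument of [1], and its best constant is 2 (Remark 1).
2. Censor-Hillel, Haramaty and Karnin [7] showed that an edge flip changes the pivot status of at most one vertex in expectation. This does not control the sizes of the clusters involved.
3. Behnezhad et al. [5] showed that $O(\log n)$ vertices change their pivot in expectation, even given the rank of an endpoint of the flipped edge. With their bound on residual degrees, this gives a polylogarithmic bound on the number of changed pairs.
4. Counting query paths [14, 4, 8, 9] shows that an edge influences $O(1)$ vertices in expectation. The supermartingale of Dalirrooyfard, Makarychev and Mitrović [8] also counts the intra-cluster *edges* at the ends of such paths. We must count non-adjacent pairs as well. We know of no earlier constant bound for all pairs.

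In the terminology of Varma and Yoshida [13] and Kumabe and Yoshida [11], we determine the worst-case sensitivity of Pivot and its Lipschitz constant under shared randomness, when the output is viewed as a set of pairs.

Our results have two limitations. They concern the rounding only, and make no claim that the optimum of a relaxation depends stably on the input. Also, our extremal examples violate the triangle inequalities, so the best constant on feasible points of the semi-definite program may be smaller than 4.

## 2 Algorithms

An *input* is a symmetric matrix $X\in[0,1]^{V\times V}$ with unit diagonal. Graphs and clusterings are identified with their $0/1$ matrices, and $d(X,Y)=\sum_{\{u,v\}}|X_{uv}-Y_{uv}|$.

> **Algorithm 1** PIVOT
>
> Input: a graph $G$.
>
> Give each vertex $x$ a time $T_x$, drawn independently from one continuous distribution. All vertices start *live*.
>
> For each $x$ in order of time: if $x$ is live, it becomes a *pivot*. It forms a cluster with its live neighbors, and all these vertices cease to be live.

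> **Algorithm 2** ROUND
>
> Input: a matrix $X$.
>
> For each pair $\{u,v\}$ draw $\theta_{uv}$ uniformly and independently from $(0,1)$.
>
> Let $G_X$ have the edges $\{u,v\}$ with $\theta_{uv}<X_{uv}$. Output $\mathcal A(X)=\mathrm{PIVOT}(G_X)$.

PIVOT inspects each pair at most once, so ROUND has the same output distribution as the rounding in [1, 12]. On graphs the two algorithms coincide.

**THEOREM 2.1. (MAIN THEOREM)** *Let $X$ and $Y$ be inputs on the same vertex set. If ROUND uses the same times and thresholds for both, then*
$$\mathbf E[d(\mathcal A(X),\mathcal A(Y))]\le 4\,d(X,Y).$$

The next theorem shows that no other coupling gives a better constant. Here $\mathbf E[\mathcal A(G)]$ is the matrix of probabilities that two vertices share a cluster.

**THEOREM 2.2.** *For every $\delta>0$ there are graphs $G,G'$ with $d(G,G')=1$ and*
$$d\big(\mathbf E[\mathcal A(G)],\mathbf E[\mathcal A(G')]\big)\ge 4-\delta.$$
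*Hence $\mathbf E[d(\mathcal A(G),\mathcal A(G'))]\ge4-\delta$ under every coupling.*

**Remarks**

1. For a clustering $\mathcal C$ one has $\mathbf E[d(\mathcal A(X),\mathcal C)]\le2\,d(X,\mathcal C)$. This is the argument of [1]; see [2] for an analogue for rankings. By averaging over $G_X$ it suffices to treat a graph $G$. Call a triplet *bad* if it spans exactly two edges. The output departs from $G$ on a pair exactly when that pair and a pivot form a live bad triplet. Let $\pi_T$ be the probability that a given vertex of the bad triplet $T$ becomes a pivot while all of $T$ is live. Then $\sum_{T\supset e}\pi_T\le1$ for each pair $e$. If $G$ and $\mathcal C$ disagree on $j_T$ pairs of $T$, then $j_T\ge1$, and
$$\mathbf E[d(\mathcal A(G),\mathcal C)]-d(G,\mathcal C)=\sum_T\pi_T(3-2j_T)\le\sum_T\pi_Tj_T\le d(G,\mathcal C).$$
A large clique with one edge removed shows that 2 is best possible.

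2. Consider the smoothed model mentioned in [12], where each pair of an arbitrary graph is corrupted with probability $p$. By Theorem 2.1 the noise changes at most $4p\binom n2$ pairs of the Pivot clustering in expectation. An adversary may control the corrupted pairs, provided it does not see the times.

3. Keeping the times fixed through an oblivious sequence of edge updates maintains an expected 3-approximation that changes at most 4 pairs per update in expectation. Randomness is necessary. A deterministic rule that fixes all clusterings changes at least $n-1$ pairs at some step of any path from the complete graph to the empty graph.

4. Every $L$-Lipschitz map $\varphi$ from clusterings to a normed space has a $4L$-Lipschitz extension to all inputs, namely $X\mapsto\mathbf E[\varphi(\mathcal A(X))]$.

## 3 Proof of Theorem 2.1

### 3.1 Preliminaries

We have $\mathbf E[d(G_X,G_Y)]=d(X,Y)$, and the thresholds are independent of the times. By the triangle inequality it therefore suffices to treat a graph $G$ and $G'=G+uv$, where $uv$ is not an edge of $G$. Edges and neighborhoods refer to $G$ unless stated otherwise, and $N[x]$ is the closed neighborhood of $x$.

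Take the times to be exponential with mean 1, and run PIVOT on $G$ and $G'$ simultaneously. A vertex $x$ *fires* at time $T_x$ if it is then live in at least one run. The *state* $\xi=(I,I')$ consists of the two current sets of pivots. It determines which vertices are live in each run.

Let $\rho(\xi)$ be the number of vertices live in at least one run. The state is a Markov chain in which each such vertex $x$ fires at rate 1, leading to a state denoted $\xi x$. We only consider reachable states. The probability $\mu(\xi)=\mu_t(\xi)$ of being in state $\xi$ at time $t$ satisfies
$$\mu'(\xi)=\sum_{(\eta,x):\,\eta x=\xi}\mu(\eta)-\rho(\xi)\mu(\xi).\tag{3.1}$$
In this sum $x$ determines $\eta$, which is obtained by deleting $x$ from the pivot sets. Every path to $\xi$ has $|\xi|=|I\cup I'|$ steps. So $\mu_t(\xi)>0$ for $t>0$, and $\mu_t(\xi)=\Theta(t^{|\xi|})$ as $t\to0$.

A vertex is *shared* if it is live in both runs. It is a *stray* if it is live in exactly one, called its *home*.

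The runs are identical unless one of $u,v$ fires while both are shared. We call this event the *split*. It makes the other endpoint a stray, the *primary* stray, and afterwards the edge $uv$ plays no role.

After the split, new strays arise only when a stray fires. Its shared neighbors are then *born* as *secondary* strays, whose home is the other run. A secondary stray is never $u$ or $v$, and a state containing one has $|\xi|\ge2$.

For a stray $w$ of a state $\xi$, let

- $h$ be the number of its shared neighbors,
- $\sigma$ be the number of its stray neighbors with the same home,
- $\kappa=h+\sigma$ be its degree among the live vertices of its home.

Let $\mathcal S_1$ and $\mathcal S_2$ be the sets of pairs $(\xi,w)$ in which $w$ is a primary, respectively secondary, stray of $\xi$. For such a pair put $f=\mu(\xi)/\mu(\xi w)$. In sums over these sets, $\mu$ stands for $\mu_t(\xi)$.

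### 3.2 Overall Proof

At any moment, a pair is *joined* in a run if its vertices lie in a common cluster, *open* if both are live, and *cut* otherwise. Give it

- weight 1 if it is joined in exactly one run,
- weight 2 if it is an edge that is open in one run and cut in the other,
- weight 0 otherwise.

At the end the total weight equals $D=d(\mathcal A(G),\mathcal A(G'))$. We use the following quantities.

- $Z$ is the total weight just after the split, or $0$ if there is no split.
- $B$ is the sum of $\kappa$ over all secondary strays, each evaluated just after its birth.
- $S$ is the sum of $\kappa^2/2+h^2$ over all strays that fire, each evaluated just before it fires. We write $S=S_1+S_2$ for its primary and secondary parts.
- $J=\int_0^\infty\sum_{\mathcal S_1}\mu fh\,dt$.

**LEMMA 3.1.** $\mathbf E[D]\le\mathbf E[Z]+\mathbf E[B]-\mathbf E[S]$.

**LEMMA 3.2.** $\mathbf E[B]-\mathbf E[S_2]\le J/2$.

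**LEMMA 3.3.** $\mathbf E[Z]+J/2-\mathbf E[S_1]\le4$.

Together they give $\mathbf E[D]\le4$, which is Theorem 2.1. We prove them in order.

### 3.3 Proof of Lemma 3.1

The accounting by triplets follows [1], and the weight on open edges is in the spirit of the potential in [8].

Fix a moment after the split, and regard $S$ and $B$ as running sums. We show that the changes in
$$(\text{total weight})+S-B,$$
summed over all vertices $x$ that can fire next, are at most 0. These vertices are equally likely to fire next, and the number of steps is bounded, so the lemma follows.

When a stray $x$ fires, $S$ increases by
$$\sum_y\big(\tfrac12+[y\text{ shared}]\big)+\sum_{\{y,z\}}\big(1+2[y,z\text{ both shared}]\big).$$
Here $y\ne z$ range over the neighbors of $x$ that are live in its home, and brackets denote indicators. At the same time $B$ increases by the number of ordered edges $(y,z)$ such that $y$ is a shared neighbor of $x$ and $z$ is live in the run that is not the home of $x$. When a shared vertex fires, $S$ and $B$ do not change.

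Let $\Delta(x;y)$ be the change in the weight of $\{x,y\}$ when $x$ fires, plus the term of $S$ indexed by $y$. Let $\Delta(x;yz)$ be the change in the weight of $\{y,z\}$, plus the term of $S$ indexed by $\{y,z\}$, minus the terms of $B$ indexed by $(y,z)$ and $(z,y)$. These terms account for the whole change. A vertex that is live in neither run contributes nothing.

*Pairs.* Call an edge *active* if its ends are live in a common run. Unless $xy$ is active, $\Delta(x;y)=0$. For an active edge, $\Delta(x;y)+\Delta(y;x)$ equals

- $0$ if both ends are shared,
- $(-1+\frac32)-1=-\frac12$ if exactly one end is a stray,
- $2(-1+\frac12)=-1$ if both ends are strays.

*Triplets.* We claim that $\Delta(x;yz)+\Delta(y;xz)+\Delta(z;xy)\le0$. All three terms vanish if the triplet has fewer than two active edges or contains no stray.

The table lists the remaining cases. In it $c,c'$ are shared, $a,a',a''$ are strays with one home, and $b$ is a stray with the other home. We write $a\sim a'$ if the pair is joined in the run that is not their home. This is an equivalence relation. An entry with three summands lists the contributions of the weight, of $S$ and of $-B$.

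| Active edges | First vertex fires | Second fires | Third fires |
|---|---|---|---|
| path $a,c,c'$ | $2+0-1$ | $1$ | $-2$ |
| path $c,a,c'$ | $-2$ | $1+3-0$ | $-2$ |
| triangle $a,c,c'$ | $1+3-2$ | $-1$ | $-1$ |
| path $a,c,b$ | $0+0-1$ | $0$ | $0+0-1$ |
| path $a,c,a'$ | $-2$ | $\le1$ | $-2$ |
| path $a',a,c$ | $-2$ | $1+1-0$ | $\le0$ |
| triangle $a,a',c$ | $-1+1-0$ | $-1+1-0$ | $-1$ |
| triangle $a,a',a''$ | $-1+1-0$ | $-1+1-0$ | $-1+1-0$ |
| path $a',a,a''$ | $-2[a\not\sim a'']$ | $2[a'\not\sim a'']$ | $-2[a\not\sim a']$ |

Every row sums to at most 0, the last one by transitivity of $\sim$. ∎

### 3.4 Proof of Lemma 3.2

For $(\xi,w)\in\mathcal S_2$ define $g=g_t(\xi,w)$ by
$$\mu(\xi)\,g=\sum\mu(\eta),$$
where the sum is over the transitions $\eta x=\xi$ at which $w$ is born. Every transition has rate 1, so
$$\mathbf E[B]=\int_0^\infty\sum_{\mathcal S_2}\mu g\kappa\,dt,\qquad \mathbf E[S_i]=\int_0^\infty\sum_{\mathcal S_i}\mu\Big(\frac{\kappa^2}2+h^2\Big)dt.\tag{3.2}$$
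As $t\to0$ we have $f,g=O(1/t)$, while $\mu=O(t)$ on $\mathcal S_1$ and $\mu=O(t^2)$ on $\mathcal S_2$. Hence all integrands below are bounded on bounded intervals.

We need two relations between $f$ and $g$.

**LEMMA 3.4.** *At every time $t>0$,*
$$\sum_{\mathcal S_2}\mu g^2=\sum_{\mathcal S_1\cup\mathcal S_2}\mu fh.$$

*Proof.* Suppose $w$ is born at the transition $\eta x=\xi$. It was shared in $\eta$, so $x$ is its only neighbor among the pivots of $\xi$. Thus each $(\xi,w)\in\mathcal S_2$ has at most one such transition. If it has none, then $g=0$. If it has one, then
$$\mu(\xi)g^2=\mu(\eta)^2/\mu(\eta x)=\mu(\eta)f(\eta,x).$$
Each $(\eta,x)\in\mathcal S_1\cup\mathcal S_2$ gives birth to exactly $h(\eta,x)$ strays. ∎

The second relation is the main step. It rests on the fact that the firing of a stray commutes with every firing that the stray survives. Similar uses of commuting moves and convexity appear in the Bochner approach to entropy decay [6].

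**LEMMA 3.5.** *For every $\tau>0$,*
$$\int_0^\tau\sum_{\mathcal S_2}\mu f\,(2g-f-2\sigma-h)\,dt\ge0.$$

*Proof.* For $(\xi,w)\in\mathcal S_2$ put $F(\xi,w)=\mu(\xi)^2/\mu(\xi w)=\mu f$. Let $P$ be the set of transitions $(\eta,x)$ with $\eta x=\xi$ such that $w$ is already a stray in $\eta$.

Take $(\eta,x)\in P$. Since $w$ survives the firing of $x$, the vertex $x$ is neither $w$ nor a neighbor of $w$ that is live in the home of $w$. Firing $w$ affects only such vertices. So $x$ is live in the same runs in $\eta w$ as in $\eta$, and $(\eta w)x=\xi w$.

The transitions $(\eta w,x)$ obtained in this way are distinct from each other and from $(\xi,w)$. Moreover $\rho(\xi w)=\rho-1-\sigma$, where $\rho=\rho(\xi)$. Therefore (3.1) gives
$$\mu'(\xi)=\mu(\xi)g+\sum_P\mu(\eta)-\rho\,\mu(\xi),$$
$$\mu'(\xi w)\ge\mu(\xi)+\sum_P\mu(\eta w)-(\rho-1-\sigma)\,\mu(\xi w).$$
Now $F'=2f\mu'(\xi)-f^2\mu'(\xi w)$. Completing the square gives $2f\mu(\eta)-f^2\mu(\eta w)\le F(\eta,w)$. Hence
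$$F'(\xi,w)\le\mu f(2g-f)+\sum_PF(\eta,w)-(\rho+1+\sigma)F(\xi,w).$$

Sum this over $\mathcal S_2$. A given $F(\eta,w)$ occurs in the middle term once for each firing that $w$ survives, that is, $\rho(\eta)-1-\kappa(\eta,w)$ times. Since $\kappa=h+\sigma$, we obtain
$$\frac d{dt}\sum_{\mathcal S_2}F\le\sum_{\mathcal S_2}\mu f\,(2g-f-2\sigma-h-2).$$
Drop the final $-2$ and integrate. The lemma follows because $F\ge0$ and $F=O(t)$ as $t\to0$. ∎

*Proof. (Of Lemma 3.2)* With $\kappa=h+\sigma$, expanding both sides verifies the identity
$$\begin{aligned}2g\kappa-\kappa^2-2h^2={}&g^2-fh-\tfrac13f(2g-f-2\sigma-h)\\&-\tfrac23(g-\sigma-2h)^2-\tfrac13(f-g+\sigma-h)^2.\end{aligned}$$
Multiply by $\mu$, sum over $\mathcal S_2$ and integrate over $[0,\tau]$. Lemma 3.5 and then Lemma 3.4 give
$$\int_0^\tau\sum_{\mathcal S_2}\mu(2g\kappa-\kappa^2-2h^2)\,dt\le\int_0^\tau\sum_{\mathcal S_2}\mu(g^2-fh)\,dt=\int_0^\tau\sum_{\mathcal S_1}\mu fh\,dt\le J.$$
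By (3.2), the left side tends to $2\mathbf E[B]-2\mathbf E[S_2]$ as $\tau\to\infty$. ∎

### 3.5 Proof of Lemma 3.3

Let $R=V\setminus(N[u]\cup N[v])$. Let $I_t$ be the set of pivots at time $t$ when PIVOT is run on $G[R]$ with the same times. A vertex $x\notin R$ is *free* at time $t$ if it has no neighbor in $I_t$. It *rings* at time $T_x$ if it is free then. The vertices $u$ and $v$ are always free.

Let $h_u(t)$ count the free vertices adjacent to $u$ but not to $v$, and define $h_v(t)$ symmetrically. Let $\lambda(t)$ be one plus the number of free common neighbors. These three functions are non-increasing and depend only on the times in $R$. We condition on those times.

We first treat the case in which $u$ causes the split. Put
$$r=\lambda+h_u,\qquad\alpha(t)=e^{-\int_0^tr},\qquad\beta(t)=e^{-\int_0^t(1+h_v)},\qquad A(t)=\int_0^t\alpha .$$
Then $\alpha(t)$ is the probability that no vertex of $N[u]$ rings by time $t$, and $\beta(t)$ is the same probability for the disjoint set $N[v]\setminus N[u]$. Also, $A(t)$ is the probability that $u$ rings by time $t$ and is the first vertex of $N[u]$ to ring. The product $\gamma=\alpha\beta$ is symmetric in $u$ and $v$, and
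$$-\gamma'=(1+\lambda+h_u+h_v)\gamma.\tag{3.3}$$

Until the first ring, both runs have pivot set $I_t$, and the free vertices are exactly the live vertices outside $R$. So $u$ causes the split at time $t$ with density $\gamma(t)$, and in that case $Z=r+2h_v$.

The firing of $u$ removes the rest of $N[u]$ and does not affect $R$. So $v$ is a stray at time $t$ with probability $A(t)\beta(t)$. The state is then $\xi=(I_t+u,\,I_t+u)$, and $v$ has $\kappa=h=h_v(t)$.

Next we bound $f$. Suppose that $u$ rings first in $N[u]$, that $T_u<T_v\le t$, and that no other vertex of $N[v]\setminus N[u]$ rings by time $t$. Then the state at time $t$ is $\xi v$. This event has probability
$$e^{-\int_0^th_v}\int_0^te^{-s}A(s)\,ds\ \ge\ \beta(t)\int_0^tA(s)\,ds\ \ge\ \frac t2A(t)\beta(t),$$
because $A$ is concave and $A(0)=0$. Averaging over the times in $R$ that produce a given set $I_t$ shows that $\mu_t(\xi v)\ge\frac t2\mu_t(\xi)$. That is, $f\le2/t$.

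The contribution of this case to $\mathbf E[Z]+J/2-\mathbf E[S_1]$ is therefore at most the expectation of
$$Q_u=\int_0^\infty\Big[\gamma\,(r+2h_v)+\beta A\Big(\frac{h_v}t-\frac32h_v^2\Big)\Big]dt.$$
Define $Q_v$ symmetrically. It remains to show that $Q_u+Q_v\le4$.

Let $M(t)=A(t)-t\alpha(t)=\int_0^ts\,r(s)\alpha(s)\,ds\ge0$. Then
$$A\Big(\frac{h_v}t-\frac32h_v^2\Big)=\alpha h_v+\Big(\frac{Mh_v}t-Ah_v^2\Big)-\frac{Ah_v^2}2\le\alpha h_v+\frac{M^2}{4t^2A}-\frac{t\alpha h_v^2}2 .$$
By the Cauchy–Schwarz inequality, $M^2\le A\int_0^ts^2r^2\alpha\,ds$. Since $\beta$ is non-increasing, $\int_s^\infty\beta(t)t^{-2}dt\le\beta(s)/s$. Hence
$$\int_0^\infty\frac{\beta M^2}{4t^2A}\,dt\le\frac14\int_0^\infty s\,r^2\gamma\,ds\le\frac12\int_0^\infty s\,(\lambda^2+h_u^2)\gamma\,ds.$$
Altogether,
$$Q_u\le\int_0^\infty\gamma\Big[\lambda+h_u+3h_v+\frac t2\big(\lambda^2+h_u^2-h_v^2\big)\Big]dt.$$

When we add the bound for $Q_v$, the squares of $h_u$ and $h_v$ cancel. For the remaining square we use $t\lambda(t)\le\int_0^t\lambda$ and $\lambda\gamma\le-\gamma'$, which give $\int_0^\infty t\lambda^2\gamma\,dt\le\int_0^\infty\lambda\gamma\,dt$. By (3.3),
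$$Q_u+Q_v\le\int_0^\infty(3\lambda+4h_u+4h_v)\gamma\,dt\le4\int_0^\infty(-\gamma')\,dt=4 .$$
This proves Lemma 3.3 and completes the proof of Theorem 2.1. ∎

## 4 Proof of Theorem 2.2

### 4.1 Construction

Fix $\varepsilon\in(0,1)$ and large integers $q$ and $\ell$, and let $m=\lceil\varepsilon q\rceil$. Take a rooted tree with all leaves at depth $\ell$. Its root $v$ has $m$ children, and every other internal vertex has $q$ children. Form $G$ by adding an edge between every two siblings, and then an isolated vertex $u$. Let $G'=G+uv$.

We couple the runs as before, now with times uniform on $[0,1]$.

**LEMMA 4.1.** *For these graphs, $d(\mathbf E[\mathcal A(G)],\mathbf E[\mathcal A(G')])=\mathbf E[D]$.*

*Proof.* It suffices to show that each pair can differ between the outputs in only one direction. A pair containing $u$ can be joined only in $G'$. If $v$ causes the split, no other pair differs.

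Suppose that $u$ causes the split. A stray that fires removes all its stray siblings and turns its shared children into strays. By induction, the strays at any moment are siblings, their shared neighbors are their children, and their home is determined by the parity of their depth.

After the split, a pair can become joined in exactly one run only when a stray $w$ or a child of a stray $w$ fires. That run is then the home of $w$. Two sibling strays are already joined in the other run, so the pair is one of the following:

- $w$ and a child or grandchild of $w$,
- a sibling of $w$ and a child of $w$,
- two children of $w$.

In each case the position of the pair in the tree determines the depth of $w$, and hence the run. ∎

### 4.2 Probabilistic Lemmas

Working up from the leaves, call a tree vertex $w$ a *leader* if no child $x$ with $T_x<T_w$ is a leader. We then say that $w$ *leads* at time $T_w$. A vertex $w$ is *waiting* at time $t$ if $T_w>t$ and no child of $w$ has led by time $t$. In the run on the subtree of $w$ alone, these conditions say that $w$ is a pivot and that $w$ is live, respectively. Indeed, the edges between the children of $w$ have no effect until the first child leads.

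Let $z_j(t)$ be the probability that a non-root vertex of height $j$ has not led by time $t$. As is usual for the greedy process on trees (see [10]),
$$z_0(t)=1-t,\qquad z_{j+1}(t)=1-\int_0^tz_j^q .$$
These are Picard iterates for $z'=-z^q$, and they converge uniformly to
$$z(t)=\big(1+(q-1)t\big)^{-1/(q-1)}.$$
Each event below involves vertices of bounded depth, and we state its probability in the limit $\ell\to\infty$. In this limit a non-root vertex leads at time $t$ with density $z^q$, and is waiting with probability $(1-t)z^q$. Events in disjoint subtrees are independent.

Let $v=v_0,\dots,v_k=w$ be the tree path to a vertex $w$. Call $w$ *exposed* at time $t$ if

- $T_u<T_{v_0}<\dots<T_{v_{k-1}}<t$,
- for $0<i<k$, no sibling of $v_i$ leads before $T_{v_i}$, and
- no sibling of $w$ leads before $t$.

For $k=0$ this means $T_u<t$. Exposure does not depend on the times in the subtree of $w$. The expected number $W_k(t)$ of exposed vertices at depth $k$ satisfies
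$$W_0=t,\qquad W_1=mz^{m-1}\frac{t^2}2,\qquad W_{k+1}=qz^{q-1}\int_0^tW_k\quad(k\ge1).$$

**LEMMA 4.2.** *Suppose $w$ is exposed and waiting at time $t$. Then $w$ and its waiting siblings are strays with the same home. On the subtree of each child of $w$, both runs agree so far with the run on that subtree alone.*

*Proof.* We use induction on the depth. For the root, $u$ has caused the split and no child has led, which gives the claim.

Otherwise no child of the parent of $w$ has led by time $t$. So the parent was exposed and waiting just before its own time. By induction it fired as a stray, and its waiting children became strays. This firing does not touch its grandchildren. Until one of its children leads, nothing else acts on their subtrees from outside. ∎

Now put $t=s/q$ and let $q\to\infty$. Uniformly for bounded $s$,
$$z\to1,\qquad z^q\to(1+s)^{-1},\qquad z^m\to(1+s)^{-\varepsilon},\qquad qW_k\to\omega_k,$$
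where $\omega_0=s$, $\omega_1=\frac\varepsilon2s^2(1+s)^{-\varepsilon}$, and $\omega_{k+1}=(1+s)^{-1}\int_0^s\omega_k$ for $k\ge1$.

**LEMMA 4.3.** *For $k\ge1$ let $K_k=\int_0^\infty\omega_k(s)(1+s)^{-3}ds$. Then*
$$K_1=\frac1{(1+\varepsilon)(2+\varepsilon)},\qquad K_{k+1}=\frac{K_k}3 .$$

*Proof.* The first formula is a beta integral. The second follows by exchanging the order of integration, since $\int_s^\infty(1+y)^{-4}dy=\frac13(1+s)^{-3}$. ∎

### 4.3 Counting the Changed Pairs

Say that $w$ is *captured* by its child $x$ at time $t$ if $w$ is exposed at $t$, $T_w>t$, and $x$ leads at time $t$ and is the first child of $w$ to lead.

By Lemma 4.2, each of the following pairs ends up joined in exactly one run. For each kind we give the density in $t$ of the expected number of such pairs. We also give the integral over $s$ of its pointwise scaling limit. By Fatou's lemma this integral is an asymptotic lower bound. The depth of $w$ is $k$.

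1. *The pair $\{u,x\}$, where $v$ leads at time $t<T_u$ and $x$ is a waiting child of $v$.* The density is $m(1-t)^2z^{m+q-1}$. This gives $\int_0^\infty\varepsilon(1+s)^{-1-\varepsilon}ds=1$.

2. *The pair $\{w,y\}$, where $x$ captures $w$ at time $t$ and $y$ is a waiting child of $x$.* For $k=0$ the density is $mq(1-t)^2z^{m+2q-2}W_0$. This gives $\int_0^\infty\varepsilon s(1+s)^{-2-\varepsilon}ds=1/(1+\varepsilon)$. For $k\ge1$ the density is $q^2(1-t)^2z^{3q-2}W_k$, which gives $K_k$.

3. *The pair $\{w,y\}$, where $k\ge1$, $x$ captures $w$ at time $t$, and $y$ is a waiting sibling of $x$.* The density is $q(q-1)(1-t)^2z^{3q-2}W_k$, which gives $K_k$.

4. *The pair $\{w,w'\}$, where $k\ge2$, $w$ is captured at time $t$, and $w'$ is a waiting sibling of $w$.* This pair was joined when their parent fired, and it is now cut in their home. Given that $w$ is exposed, each sibling is waiting with probability $(1-t)z^{q-1}$. The density is the same as in item 3, and gives $K_k$.

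5. *The pair $\{w',x\}$, where $k\ge2$, $w$ is exposed and leads at time $t$, $w'$ is a waiting sibling of $w$, and $x$ is a waiting child of $w$.* The density is again the same as in item 3, and gives $K_k$.

No pair is counted twice. The five kinds occupy different relative positions in the tree, and a vertex is captured at most once. In item 4, at most one of two siblings can be captured while the other is waiting.

Restrict to depths $k\le k_0$. Let $\ell\to\infty$, then $q\to\infty$, and then $k_0\to\infty$. By Lemma 4.3, the supremum of $\mathbf E[D]$ over our graphs is at least
$$1+\frac1{1+\varepsilon}+2K_1+4\sum_{k\ge2}K_k=1+\frac1{1+\varepsilon}+\frac4{(1+\varepsilon)(2+\varepsilon)} .$$
This tends to 4 as $\varepsilon\to0$. Together with Lemma 4.1, it proves Theorem 2.2. ∎

## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 55(5), 2008.

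[2] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008. arXiv:0710.2889.

[3] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Mach. Learn.*, 56:89–113, 2004.

[4] S. Behnezhad, M. Charikar, W. Ma, and L.-Y. Tan. Almost 3-approximate correlation clustering in constant rounds. In *FOCS*, 2022. arXiv:2205.03710.

[5] S. Behnezhad, M. Derakhshan, M. Hajiaghayi, C. Stein, and M. Sudan. Fully dynamic maximal independent set with polylogarithmic update time. In *FOCS*, 2019. arXiv:1909.03478.

[6] P. Caputo, P. Dai Pra, and G. Posta. Convex entropy decay via the Bochner–Bakry–Emery approach. *Ann. Inst. H. Poincaré Probab. Statist.*, 45(3), 2009.

[7] K. Censor-Hillel, E. Haramaty, and Z. Karnin. Optimal dynamic distributed MIS. In *PODC*, 2016. arXiv:1507.04330.

[8] M. Dalirrooyfard, K. Makarychev, and S. Mitrović. Pruned Pivot: correlation clustering algorithm for dynamic, parallel, and local computation models. In *ICML*, 2024. arXiv:2402.15668.

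[9] M. Dalirrooyfard, K. Makarychev, and S. Mitrović. A simple average-case analysis of recursive randomized greedy MIS. arXiv:2604.01462, 2026.

[10] D. Gamarnik and D. A. Goldberg. Randomized greedy algorithms for independent sets and matchings in regular graphs: exact results and finite girth corrections. *Combin. Probab. Comput.*, 19:61–85, 2010.

[11] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In *FOCS*, 2023. arXiv:2211.04674.

[12] C. Mathieu and W. Schudy. Correlation clustering with noisy input. In *SODA*, 2010.

[13] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SIAM J. Comput.*, 52:1039–1081, 2023.

[14] Y. Yoshida, M. Yamamoto, and H. Ito. An improved constant-time approximation algorithm for maximum matchings. In *STOC*, 2009.
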